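\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\denv}{\delta_N^{\mathrm{env}}}
\newcommand{\dcoef}{\delta_N^{\mathrm{coef}}}
\newcommand{\dlaw}{\delta_N^{\mathrm{law}}}
\newcommand{\benv}{\beta_{\mathrm{env}}}
\newcommand{\orc}{\widehat\psi^{\mathrm{or}}}

\begin{document}

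\title{Critical Dimensions for Aggregated Intersection Bounds in Linear Models: Heavy Tails and the Cost of Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The envelope score estimator of \citet{Sem} gives root-$N$ inference on the covariate average of the minimum of finitely many regression functions. We determine how many regressors such inference can tolerate in a randomized experiment with linear regressions, separated coefficient vectors, and $p=\lfloor N^\beta\rfloor$ regressors, $0<\beta<1$. The covariates obey a margin condition in every direction and are sub-Gaussian given a latent scale with $q\ge4$ moments. When the margin exponent is one, the envelope score estimator has the oracle property for $\beta<(q-1)/(2q)$. If continuous learning with errors is hard, no polynomial-time estimator improves its worst-case rate by a power of $N$. Unrestricted estimators do better. We find the minimax rate up to logarithms, and its critical exponent is $3q/(5q+2)$. Knowledge of the covariate law raises the exponent to $1-1/q$. For sub-Gaussian covariates the three exponents are $1/2$, $3/5$ and $1$. We give the corresponding results for every margin exponent in $(0,1]$ and extend the lower bounds to Roy model and Horowitz--Manski--Lee bounds with probit first stages.
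\end{abstract}

\section{Introduction}

Adding covariates can only tighten a sharp bound or raise the optimal welfare, so researchers have reason to use many of them. The price is a noisier estimate of which constraint binds. \citet{Sem} shows that this noise is negligible under a margin condition if the first stage converges uniformly at rate $o(N^{-1/4})$. She verifies the margin condition for linear models whose covariates are anti-concentrated in every direction. Her simulation suggests that the number of regressors and their tails interact. With seven regressors and 500 observations, the plug-in interval covers $94\%$ of the time when the regressors are built from a Gaussian variable, and $48\%$ of the time when they are built from earnings. It is natural to ask whether a better estimator can avoid such a breakdown.

This paper answers the question for the parameter
\begin{equation}\label{eq:psi}
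\psi_0=\E\big[\min_{t\in\T}X'\gamma_{0t}\big],\qquad X\in\R^p,\quad p=\lfloor N^\beta\rfloor,\quad 0<\beta<1,
\end{equation}
where $\gamma_{0t}$ is the regression coefficient in arm $t$ of a randomized experiment. The finitely many coefficient vectors are bounded and separated. The covariates have margin exponent $\alpha\in(0,1]$ in every direction, and they are sub-Gaussian given a scale with $q\in[4,\infty]$ moments. This is a stylized model of heavy tails, and we do not claim that it describes the simulated design.

Table~\ref{tab} gives three critical values of $\beta$. Below each value, some estimator of the stated kind has the oracle property. Above it, none is uniformly root-$N$ consistent. The impossibility statement in the first row assumes that continuous learning with errors (CLWE), a standard problem in lattice cryptography, is hard. The other statements need no such assumption.

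\begin{table}[ht]
\centering
\caption{Critical exponent $\beta$ for root-$N$ inference on $\psi_0$}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
Estimators & General & $\alpha=1,\ q=4$ & $\alpha=1,\ q=\infty$\\
\midrule
Polynomial time & $\benv=\frac{\alpha}{1+\alpha}\big(1-\frac1q\big)$ & $3/8$ & $1/2$\\
All & $\beta_*=\min\big\{2\benv,\frac{2+\alpha}{4+\alpha+2\alpha/q}\big\}$ & $6/11$ & $3/5$\\
All, law of $X$ known & $2\benv$ & $3/4$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The first row is attained by the envelope score estimator with a least squares first stage. Since $\beta_*>\benv$ for all $\alpha$ and $q$, there is always a range of dimensions in which oracle inference is possible but, under CLWE, computationally infeasible.

Two findings drive these results. First, the bias caused by the kink of the minimum can be estimated well below its own size, with no smoothness assumption on the covariate density. Second, the covariate density can hide a ripple along the decision boundary whose wavelength is just below the first-stage error. The ripple moves $\psi_0$, and the outcomes do not locate the boundary accurately enough to reveal it. A faint ripple cannot be detected at all. Detecting a strong one is as hard as CLWE.

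The lower bounds carry over to probit versions of the two applications in \citet{Sem}, the Roy model and Horowitz--Manski--Lee bounds. The bias correction also improves the known sample complexity of value estimation in linear contextual bandits with a known sub-Gaussian feature law, from exponential to quadratic in the inverse accuracy.

Section~\ref{sec:lit} reviews related work. Section~\ref{sec:setup} gives the model, and Section~\ref{sec:overview} defines the estimators. Section~\ref{sec:theory} states the results, and Section~\ref{sec:appl} gives the applications. Appendix~\ref{sec:proofs} contains the proofs.

\subsection{Literature Review}\label{sec:lit}

\paragraph{Bounds and optimal values.} Root-$N$ inference on averaged minima is developed by \citet{LvdL}, \citet{Kallus}, \citet{Sem}, \citet{WAS}, \citet{CCG} and \citet{KS}, and by \citet{SSL} for sparse linear models. These papers give sufficient conditions under which the error from misclassification is negligible. The exponent of that error in our benchmark, Theorem~\ref{thm:env}, is the one in the comparison inequalities of \citet{AT}. Our contribution concerns dimensions at which the error is not negligible.

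The closest work on such dimensions is in linear bandits. \citet{KVB} estimate the optimal value from order $\sqrt p/\varepsilon^2$ observations, up to logarithms, when covariates are Gaussian with known covariance. \citet{LKPMB} allow non-Gaussian covariates with known moments. They combine polynomial approximation with $U$-statistics and need a sample size exponential in $1/\varepsilon$. Neither paper determines the root-$N$ threshold for an unknown covariate law.

\paragraph{Functional estimation.} Estimating a smooth approximation without bias is the method of \citet{LNS} and \citet{CL}. Band-limited approximations are used by \citet{ZLZ}, and Taylor expansions with sample splitting by \citet{KL} and \citet{CK}. For general functionals with a Lipschitz gradient, root-$N$ estimation stops at $p\asymp\sqrt N$ \citep[Proposition 2.2]{KL}. We pass this point by using the form of \eqref{eq:psi} as an average over $X$. Our correction adapts the Poisson estimator used in Monte Carlo methods \citep{BPRF}. Its variance formula is an instance of the Poisson chaos expansion \citep{LP}.

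\paragraph{Hidden directions.} Laws that are Gaussian except in one hidden direction are a standard source of hardness \citep{DKS}. \citet{BRST} introduce CLWE and obtain such laws from it by rejection sampling, an idea that we use. The added difficulty here is that the hidden direction is a regression coefficient, which the outcomes estimate consistently. One term of our lower bound follows the classical argument for detecting a dense signal \citep{ITV}.

\section{Setup}\label{sec:setup}

Let $\T=\{1,\dots,m\}$ with $m\ge2$ fixed. The data are $N$ independent copies of $W=(X,D,Y)$, where
\begin{equation}\label{eq:model}
Y=X'\gamma_{0D}+\epsilon,\qquad \E[\epsilon\mid X,D]=0.
\end{equation}
The treatment $D$ is independent of $X$, with fixed known probabilities $\pi_t=\Pr(D=t)>0$. The law $\mu$ of $X$ and the $p\times m$ matrix $\Gamma_0=(\gamma_{0t})_{t\in\T}$ are unknown.

For a matrix $\Gamma=(\gamma_t)$, write $\|\Gamma\|=\max_t|\gamma_t|$, where $|\cdot|$ is the Euclidean norm. Let $t_\Gamma(x)$ be the smallest minimizer of $x'\gamma_t$, and put $\ell(v)=\min_tv_t$. For a first-stage value $G=(g_t)$, the envelope score is
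\[
\rho(W,G)=X'g_t+\frac{1\{D=t\}}{\pi_t}(Y-X'g_t),\qquad t=t_G(X).
\]
Its bias is the regret of the rule $t_G$:
\begin{equation}\label{eq:regret}
\E\rho(W,G)-\psi_0=R(G):=\int f_{\Gamma_0}\,d\mu,\qquad f_\Gamma(x):=x'\gamma_{t_G(x)}-\ell(\Gamma'x)\ge0.
\end{equation}
The oracle estimator is $\orc=N^{-1}\sum_i\rho(W_i,\Gamma_0)$, and $V_0=\operatorname{Var}\rho(W,\Gamma_0)$.

\begin{definition}[Covariate Class]\label{def:class}
Fix $\alpha\in(0,1]$, $q\in[4,\infty]$ and $B\ge\max(3,m)$. The class $\M$ consists of the laws of $X$ with two properties.
\begin{enumerate}
\item[(i)] (Margin.) $\Pr(|v'X|\le y)\le By^\alpha$ for all unit vectors $v$ and all $y>0$.
\item[(ii)] (Tails.) One can write $X=SU$ with a scalar $S\ge1$, where $\|S\|_{L_q}\le B$ and $\E[\exp((v'U)^2/B^2)\mid S]\le2$ for all unit vectors $v$.
\end{enumerate}
\end{definition}

The scale $S$ is unobserved and need not be independent of $U$. For each $\nu\in\M$ we fix one such representation and define the measure $\bar\nu(A)=\E_\nu[S\,1\{U\in A\}]$. Because $f_\Gamma$ is positively homogeneous,
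\begin{equation}\label{eq:tilt}
\int f_\Gamma\,d\nu=\int f_\Gamma\,d\bar\nu.
\end{equation}
The rates depend on the exponents
\[
\alpha_j=\alpha\,\frac{q-j}{q+\alpha},\qquad j=0,1,2,\qquad\text{with }\alpha_j=\alpha\text{ if }q=\infty.
\]

\begin{example}[Optimal Welfare]
If $Y$ is a loss, $\psi_0$ is the smallest expected loss attained by any treatment rule. Reversing the sign of $Y$ gives the optimal welfare.
\end{example}

\begin{example}[Gaussian and Student Covariates]
Gaussian laws with bounded mean and covariance eigenvalues bounded away from zero and infinity belong to $\M$ with $\alpha=1$, $q=\infty$ and a suitable $B$. The corresponding multivariate Student laws belong to $\M$ with $\alpha=1$ if their degrees of freedom exceed $q$.
\end{example}

\section{Overview of Estimation and Inference}\label{sec:overview}

We estimate the regret in \eqref{eq:regret} and subtract it from the envelope score estimator. The tuning parameters are
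\[
L=\log N,\qquad r=\sqrt{pL/N},\qquad u=r\sqrt{2L},\qquad h=L\big(p^{1/4}N^{-1/2}+r^2\big).
\]

\begin{definition}[Envelope Score Estimator; \citealp{Sem}]
Split the sample into a fixed number $K\ge2$ of folds $J_k$ of nearly equal size. Let $G_k$ be the arm-by-arm least squares estimate computed outside $J_k$. Set
\[
\widehat\psi=\frac1N\sum_k\sum_{i\in J_k}\rho(W_i,G_k),\qquad
\widehat V=\frac1N\sum_k\sum_{i\in J_k}\rho^2(W_i,G_k)-\widehat\psi^2.
\]
\end{definition}

Fix a function $\mathsf k$ on $\R^m$ whose Fourier transform is real, even, infinitely differentiable, supported in the unit ball, and equal to one at zero. The smoothed minimum is $\ell_h(v)=\int\ell(v-hz)\mathsf k(z)\,dz$.

\begin{definition}[Poisson Extrapolation]\label{def:poisson}
Let $F$ be a smooth function, let $\Delta_1,\Delta_2,\dots$ be random directions, and let $J$ be an independent Poisson variable with mean $\lambda$. With $\partial_\Delta$ denoting the directional derivative, set
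\[
\widehat F=\Big[\prod_{j=1}^J\big(1+\lambda^{-1}\partial_{\Delta_j}\big)F\Big](G).
\]
\end{definition}

If the directions are i.i.d.\ with mean $\Gamma_0-G$ and the derivatives of $F$ grow at most exponentially in their order, then $\widehat F$ is unbiased for $F(\Gamma_0)$ (Lemma~\ref{lem:poisson}).

Call a set of $n$ observations \emph{regular} if $\sum_i1\{D_i=t\}X_iX_i'\succeq c_0nI$ for all $t$, where $c_0=(2B)^{-2/\alpha}\min_t\pi_t/4$.

\begin{definition}[Corrected Estimator]\label{def:corrected}
For each $k$, put $G=G_k$ and split $J_k$ into two halves.
\begin{enumerate}
\item Let $\mathbb P_1$ be the empirical law of $X$ in the first half, and let $T=u^{1+\alpha_2/2}/r$. Choose $\nu\in\M$ that minimizes, to within $1/N$, the distance\footnote{Every law in $\M$ gives mass zero to hyperplanes through the origin, and the moments are uniformly bounded. Hence $\mathcal D$ is weakly continuous on $\M$. Searching a countable dense subset gives a measurable choice.}
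\[
\mathcal D(\nu)=\sup_{\|\Gamma-G\|\le r}\Big|\int f_\Gamma\,d\nu-\int\min(f_\Gamma,T)\,d\mathbb P_1\Big|.
\]
\item Cut the second half into blocks of size $\lceil pL\rceil$, and let $\lambda$ be half the number of blocks. Let $G+\Delta_j$ be the least squares estimate from the $j$th regular block.
\item Let $\widehat R_k$ be the Poisson extrapolation of
\begin{equation}\label{eq:F}
F(\Gamma)=\int\big\{x'\gamma_{t_G(x)}-\ell_h(\Gamma'x)\big\}\,\bar\nu(dx).
\end{equation}
If fewer than $J$ directions are available, set $\widehat R_k=0$.
\end{enumerate}
The corrected estimator is $\widehat\psi^*=\widehat\psi-\sum_k(|J_k|/N)\widehat R_k$.
\end{definition}

\begin{remark}[Known Covariate Law]\label{rem:known}
If $\mu$ is known, take $\nu=\mu$, $h=Lp^{1/4}N^{-1/2}$ and $\lambda=|J_k|/2$. Each observation in $J_k$ supplies one direction, with columns $\Sigma^{-1}X\,1\{D=t\}(Y-X'g_t)/\pi_t$, where $\Sigma=\E XX'$. Denote the resulting estimator by $\widehat\psi^\mu$.
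\end{remark}

\begin{remark}[Role of the First Step]
The variance of $\widehat R_k$ depends on high moments of the inner product of two independent draws from $\bar\nu$. For $\nu\in\M$ this product is of order $\sqrt p$. Two draws from an empirical law can coincide, and their product is then of order $p$. This is why we replace the empirical law by a member of $\M$. The construction uses $(\alpha,q,B)$ and is not meant to be computationally practical.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Covariates]\label{ass:X}
The dimension is $p=\lfloor N^\beta\rfloor$ for a fixed $\beta\in(0,1)$, and $\mu\in\M$.
\end{assumption}

\begin{assumption}[Coefficients and Errors]\label{ass:Y}
We have $\|\Gamma_0\|\le B$ and $|\gamma_{0s}-\gamma_{0t}|\ge1/B$ for $s\ne t$. The errors satisfy $\E[\epsilon^2\mid X,D]\ge1/B$ and $\E[\epsilon^4\mid X,D]\le B$.
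\end{assumption}

Let $\mathcal P_N$ be the set of laws obeying \eqref{eq:model} and these two assumptions. The errors may be heteroskedastic and non-Gaussian. All lower bounds below already hold with independent standard normal errors.

The next assumption is used only for statements about polynomial time. Algorithms may be randomized, and they read real numbers to polynomially many bits. In these statements we take $\alpha$, $1/q$, $\beta$ and $\pi_t$ to be rational.

\begin{assumption}[Hardness of CLWE]\label{ass:clwe}
Let $v$ be uniform on the unit sphere of $\R^d$. Given $v$, consider polynomially many independent pairs $(V_i,\Theta_i)$ with $V_i\sim N(0,I_d)$. Under the null, $\Theta_i$ is uniform on $[0,2\pi)$ and independent of $V_i$. Under the alternative,
\[
\Theta_i=6\sqrt d\,V_i'v+\eta_i\pmod{2\pi},\qquad \eta_i\sim N(0,2)\text{ independent of }V_i.
\]
No polynomial-time test has error probabilities that sum to at most $3/4$ for all large $d$.
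\end{assumption}

In the normalization of \citet{BRST}, this is CLWE with frequency $6\sqrt{d/(2\pi)}$ and noise width $\pi^{-1/2}$. They prove the following for any frequency of at least $2\sqrt d$ and noise width in $(0,1)$ whose ratio is polynomially bounded. An efficient algorithm for CLWE yields an efficient quantum algorithm that approximates the worst-case lattice problems GapSVP and SIVP within polynomial factors.

\subsection{Discussion of Assumption \ref{ass:X}}

For $\alpha=1$, Definition~\ref{def:class}(i) is a two-sided form of the anti-concentration condition in Lemma 4.1 of \citet{Sem}. Together with separated coefficients, it implies her margin assumption. Smaller $\alpha$ gives the general margin assumption that she discusses after that lemma.

\begin{lemma}[Heavy Tails Weaken the Margin]\label{lem:margin}
For every law in $\M$, unit vector $v$, $y>0$ and $j\in\{0,1,2\}$,
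\[
\E\big[S^j1\{|v'U|\le y\}\big]\le Cy^{\alpha_j},
\]
where $C$ depends only on $(\alpha,q,B)$.
\end{lemma}

Thus $\bar\mu$ is sub-Gaussian, but its guaranteed margin exponent is only $\alpha_1$. The margin assumption limits the number of units near the decision boundary. It does not prevent them from having large covariates, and hence large prediction errors.

\subsection{Asymptotic Results}\label{sec:res}

Define
\[
\denv=\Big(\frac pN\Big)^{(1+\alpha_1)/2},\qquad
\dcoef=\Big(\frac{\sqrt p}N\Big)^{(1+\alpha_1)/2},\qquad
\dlaw=\Big(\frac pN\Big)^{1+\alpha_2/4}.
\]
For $\alpha=1$ and $q=\infty$ these are $p/N$, $\sqrt p/N$ and $(p/N)^{5/4}$. Stochastic orders hold uniformly over $\mathcal P_N$.

\begin{theorem}[Envelope Score Estimator]\label{thm:env}
Under Assumptions~\ref{ass:X} and \ref{ass:Y},
\[
\widehat\psi-\orc=O_P(L^2\denv)+o_P(N^{-1/2}),\qquad \widehat V-V_0=o_P(1).
\]
For $m=2$ there are laws in $\mathcal P_N$ and a constant $c>0$ for which $\widehat\psi-\orc\ge c\denv+o_P(N^{-1/2})$.
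\end{theorem}

Theorem~\ref{thm:env} is the benchmark. Our first main result says that, under CLWE, efficient algorithms cannot improve its exponent.

\begin{theorem}[Polynomial-Time Lower Bound]\label{thm:comp}
Suppose Assumption~\ref{ass:clwe} holds and $\beta>\benv$. For every $\varepsilon>0$ and every polynomial-time estimator $\check\psi$,
\[
\limsup_{N\to\infty}\ \sup_{P\in\mathcal P_N}P\big(|\check\psi-\psi_0|>N^{-\varepsilon}\denv\big)\ge1/3.
\]
\end{theorem}

The theorem covers smoothing, the jackknife, the bootstrap and higher-order influence functions whenever they run in polynomial time. The next result shows that the obstacle is computational.

\begin{theorem}[Corrected Estimator]\label{thm:upper}
Under Assumptions~\ref{ass:X} and \ref{ass:Y},
\begin{align*}
\widehat\psi^*-\orc&=O_P\big(L^2(\dcoef+\dlaw)\big)+o_P(N^{-1/2}),\\
\widehat\psi^\mu-\orc&=O_P\big(L^2\dcoef\big)+o_P(N^{-1/2}).
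\end{align*}
\end{theorem}

Both $\dcoef$ and $\dlaw$ are smaller than $\denv$ by a power of $N$. Up to logarithms, no further improvement is possible.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
There is a constant $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\check\psi}\ \sup_{P\in\mathcal P_N}P\Big(|\check\psi-\psi_0|\ge c\big(N^{-1/2}+\dcoef+\dlaw/L\big)\Big)\ge1/3,
\]
where the infimum is over all estimators. If estimators may depend on $\mu$, the same holds without the term $\dlaw/L$.
\end{theorem}

\begin{corollary}[Critical Dimensions]\label{cor:crit}
Let Assumptions~\ref{ass:X} and \ref{ass:Y} hold.
\begin{enumerate}
\item[(A)] Let $\check\psi$ be $\widehat\psi$ with $\beta<\benv$, or $\widehat\psi^*$ with $\beta<\beta_*$, or $\widehat\psi^\mu$ with $\beta<2\benv$. Then $\check\psi-\orc=o_P(N^{-1/2})$ and $(N/\widehat V)^{1/2}(\check\psi-\psi_0)\Rightarrow N(0,1)$, uniformly over $\mathcal P_N$.
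\item[(B)] No estimator is uniformly root-$N$ consistent if $\beta>\beta_*$. If $\beta>2\benv$, none is, even when $\mu$ is known. Under Assumption~\ref{ass:clwe}, no polynomial-time estimator is uniformly root-$N$ consistent if $\beta>\benv$.
\end{enumerate}
\end{corollary}

\begin{remark}[Moment Conditions Alone]\label{rem:moments}
For finite $q$, Definition~\ref{def:class}(ii) implies $\sup_{|v|=1}\E|v'X|^q\le C$. Theorem~\ref{thm:env} remains true under this weaker condition, and Theorem~\ref{thm:comp} extends to any larger model. The first row of Table~\ref{tab} therefore holds for the larger class too. Theorem~\ref{thm:upper} does use the scale representation, and we do not determine the minimax rate without it.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Roy model and Horowitz--Manski--Lee bounds}

In the Roy model with binary outcomes \citep{MHM}, suppose a binary instrument is randomly assigned. Let $\Phi(X'\gamma_{0t})$ be the probability of choosing sector one and succeeding, given $X$ and instrument value $t$. The covariate-assisted upper bound of \citet{Sem} on $\Pr(Y(1)=1,Y(0)=0)$ is
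\begin{equation}\label{eq:roy}
\E\big[\min_t\Phi(X'\gamma_{0t})\big].
\end{equation}
In the selection model of \citet{Lee}, suppose the outcome is binary and is observed with probability $1/2$ under treatment and $1/4$ under control, for every $X$. Let an observed treated outcome equal one with probability $\Phi(X'\gamma)$. The sharp upper bound on the mean treated outcome of the always-selected is
\begin{equation}\label{eq:lee}
\E\big[\min\{2\Phi(X'\gamma),1\}\big].
\end{equation}

\begin{corollary}[Probit First Stages]\label{cor:probit}
Let the covariate law range over $\M$, with $p=\lfloor N^\beta\rfloor$. Let the coefficients obey Assumption~\ref{ass:Y} in \eqref{eq:roy} and $1/B\le|\gamma|\le B$ in \eqref{eq:lee}. Then Theorems~\ref{thm:comp} and \ref{thm:lower}, under their stated conditions, hold for both parameters.
\end{corollary}

The limits thus apply even with a correctly specified first stage and known selection probabilities. We do not prove matching upper bounds for the probit models.

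\subsection{Linear contextual bandits}

Poisson extrapolation needs neither a margin condition nor $p<N$.

\begin{proposition}[Known Feature Law]\label{prop:bandit}
Let $Y=\phi_D(X)'\vartheta+\epsilon$ with $\vartheta\in\R^p$, where $D$ is uniform on $\T$ and independent of $X$. Suppose $|\vartheta|\le B$, $\E[\epsilon\mid X,D]=0$ and $\E[\epsilon^2\mid X,D]\le B$. Suppose the joint law of the features $\phi_t(X)$ is known, $\E\phi_D\phi_D'\succeq I/B$, and $\E\exp((v'\phi_t)^2/B^2)\le2$ for all unit $v$ and all $t$. For all $N$ and $p$, some estimator of $\E\min_t\phi_t(X)'\vartheta$ has error at most $Cp^{1/4}N^{-1/2}$ with probability at least $2/3$. The constant $C$ depends only on $m$ and $B$.
\end{proposition}

Hence $O(\sqrt p/\varepsilon^2)$ observations give accuracy $\varepsilon$. \citet{LKPMB} conjecture that their exponential dependence on $1/\varepsilon$ cannot be improved. Proposition~\ref{prop:bandit} shows that it can when the feature law is known. Their estimator uses only finitely many moments of that law, and we do not address this more limited information.

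\appendix
\section{Proofs}\label{sec:proofs}

\paragraph{Notation.} Constants $c,C>0$ depend only on $(m,\pi,\alpha,q,B,\beta,K,\mathsf k)$ and may change from line to line. Unless stated otherwise, $N$ is large. We write $\nu f=\int f\,d\nu$, $\|\cdot\|_F$ for the Frobenius norm, and $\varphi$ for the standard normal density in any dimension. Put
\[
\gap(v)=\min_{s\ne t}|v_s-v_t|,\qquad b_h(v)=(1+\gap(v)/h)^{-2}.
\]
Under every law in $\M$, unit projections of $X$ have bounded fourth moments. They exceed $y_0=(2B)^{-1/\alpha}$ in absolute value with probability at least $1/2$. In particular, $cI\preceq\E XX'\preceq CI$.

\paragraph{Auxiliary Statements.}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
The claim is immediate if $q=\infty$ or $y\ge1$. Otherwise let $z=y^{-\alpha/(q+\alpha)}$. If $S\le z$ and $|v'U|\le y$, then $|v'X|\le zy$. The expectation is therefore at most $z^jB(zy)^\alpha+B^qz^{j-q}=(B+B^q)y^{\alpha_j}$.
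\end{proof}

\begin{lemma}[Misclassification]\label{lem:mis}
Let $\nu\in\M$ and $\|\Gamma-G\|\le r$, and let the columns of $\Gamma$ be at least $1/(2B)$ apart. Then
\begin{gather*}
\nu(t_G\ne t_\Gamma)\le Cu^{\alpha_0},\qquad \bar\nu(t_G\ne t_\Gamma)\le Cu^{\alpha_1},\\
\nu f_\Gamma\le Cu^{1+\alpha_1},\qquad \nu f_\Gamma^2\le Cu^{2+\alpha_2},\qquad \int b_h(\Gamma'x)\,\bar\nu(dx)\le Ch^{\alpha_1}.
\end{gather*}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:margin} and a union bound give $\E[S^j1\{\gap(\Gamma'U)\le y\}]\le Cy^{\alpha_j}$. The last claim follows from $b_h(v)=\int_0^\infty1\{\gap(v)\le hy\}\,2(1+y)^{-3}dy$.

Let $\xi=\max_t|U'(\gamma_t-g_t)|$. If $t_G(U)=t_\Gamma(U)$, then $f_\Gamma(U)=0$. Otherwise $\gap(\Gamma'U)\le f_\Gamma(U)\le2\xi$. Also $\Pr(\xi>Bu\mid S)\le2m/N^2$ and $\E[\xi^4\mid S]\le Cr^4$. Split at $\xi=Bu$ and apply Cauchy--Schwarz conditionally on $S$. For $i,j\in\{0,1,2\}$,
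\[
\E\big[S^j\xi^i1\{t_G(U)\ne t_\Gamma(U)\}\big]\le Cu^{i+\alpha_j}+Cr^i/N\le Cu^{i+\alpha_j}.
\]
The other claims follow because the rules are scale invariant and $f_\Gamma(X)=Sf_\Gamma(U)$.
\end{proof}

\begin{lemma}[Least Squares]\label{lem:ols}
A set of $n\ge pL$ observations is regular with probability $1-o(1)$. Conditionally on regularity, each least squares coefficient vector is unbiased with covariance at most $CI/n$. Consequently $\|G_k-\Gamma_0\|\le r$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
We use the small-ball argument of \citet{KM}. The events $\{D=t,|v'X|>y_0\}$, $|v|=1$, have probability at least $\pi_t/2$ and form a class of VC dimension at most $Cp$. The expected uniform deviation of their frequencies is at most $C\sqrt{p/n}=o(1)$ \citep[Theorem 8.3.23]{V18}. So all frequencies exceed $\pi_t/4$ with probability $1-o(1)$, which implies regularity. Regularity depends only on $(X_i,D_i)$, and the second claim follows by conditioning on these variables. The third is Markov's inequality.
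\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $t$ minimize $v_t$. With $C$ independent of $n$ and $h$,
\begin{gather*}
|\ell_h(v)-\ell(v)|\le Chb_h(v),\qquad |\partial_s\ell_h(v)-1\{s=t\}|\le Cb_h(v),\\
|\partial_{t_1\cdots t_n}\ell_h(v)|\le C2^nh^{1-n}b_h(v),\qquad n\ge2.
\end{gather*}
\end{lemma}

\begin{proof}
Integrating by parts in the Fourier inversion formula gives
\[
|\partial_{t_1\cdots t_n}\mathsf k(z)|\le C(1+n)^{m+3}(1+|z|)^{-m-3}\le C2^n(1+|z|)^{-m-3}.
\]
Hold $t$ fixed and write $P_t(v)=v_t$. The kernel is even with integral one, so smoothing leaves $P_t$ unchanged. For every $n\ge0$,
\[
\partial_{t_1\cdots t_n}(\ell_h-P_t)(v)=h^{-n}\int(\ell-P_t)(v-hz)\,\partial_{t_1\cdots t_n}\mathsf k(z)\,dz.
\]
The first factor of the integrand vanishes if $2h|z|\le\gap(v)$ and is always at most $2h|z|$ in absolute value. Finally, $\int_{|z|\ge a}|z|(1+|z|)^{-m-3}dz\le C(1+a)^{-2}$.
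\end{proof}

\begin{lemma}[Poisson Extrapolation]\label{lem:poisson}
Suppose $\sup_\Gamma\|\nabla^nF(\Gamma)\|\le A^n$ for all $n\ge1$ and some finite $A$. Let the $\Delta_j$ be i.i.d.\ and square integrable with mean $\Gamma_0-G$. Then $\E\widehat F=F(\Gamma_0)$ and
\begin{equation}\label{eq:chaos}
\E\big(\widehat F-F(\Gamma_0)\big)^2=\sum_{n\ge1}\frac{\E\big(\nabla^nF(\Gamma_0)[\Delta_1,\dots,\Delta_n]\big)^2}{n!\,\lambda^n}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=\Gamma_0-G$ and expand $\widehat F=\sum_{I\subseteq\{1,\dots,J\}}\lambda^{-|I|}\nabla^{|I|}F(G)[\Delta_j:j\in I]$. The expected number of sets of size $a$ is $\lambda^a/a!$, so $\E\widehat F$ is the Taylor series of $F(\Gamma_0)$ at $G$.

In $\widehat F^2$, group the pairs $(I,I')$ by $n=|I\cap I'|$, $a=|I\setminus I'|$ and $b=|I'\setminus I|$. The expected number of such pairs is $\lambda^{n+a+b}/(n!a!b!)$. Hence
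\[
\E\widehat F^2=\sum_{n,a,b\ge0}\frac{\E\big\{\nabla^{n+a}F(G)[\Delta_1,\dots,\Delta_n,\delta^{\otimes a}]\;\nabla^{n+b}F(G)[\Delta_1,\dots,\Delta_n,\delta^{\otimes b}]\big\}}{\lambda^n\,n!\,a!\,b!}.
\]
The derivative bound makes all sums and expectations absolutely convergent. The sums over $a$ and $b$ are Taylor series of $\nabla^nF(\Gamma_0)$. The term $n=0$ equals $F(\Gamma_0)^2$.
\end{proof}

\paragraph{A family of hard distributions.} Let $c_t=(t-1)/(m-1)$ and $\gamma_{0t}=c_t\gamma$, where $\gamma=(1,\theta)$ and $\theta\in\R^{p-1}$. The errors are independent $N(0,1)$. To cover Corollary~\ref{cor:probit} as well, consider
\[
\psi^\Lambda=\E\Lambda\big(\min(0,X'\gamma)\big),\qquad \Lambda(z)=z\quad\text{or}\quad\Lambda(z)=\Phi(z)-1/2.
\]
The first choice gives $\psi_0$. Let $H(\sigma)=\int_0^\infty\Lambda(-\sigma z)\varphi(z)\,dz$, which equals $-\sigma/\sqrt{2\pi}$ or $-\arctan(\sigma)/(2\pi)$. In both cases $-1\le H'\le-c$ on $[0,2]$.

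For $y\in(0,1)$, put $w=y^{\alpha_0}$ and $\bar S=w^{-1/q}$, so that
\begin{equation}\label{eq:scales}
w\bar S^j=y^{\alpha_j},\qquad(\bar Sy)^\alpha=w.
\end{equation}
With probability $1-w$ an observation is \emph{ordinary}, and $X\sim N(0,I_p)$. With probability $w$ it is \emph{rare}, and $X=\bar S(yZ_1,Z_2,\dots,Z_p)$, where $Z$ has density
\begin{equation}\label{eq:ripple}
\varphi(z)\,\frac{1+a\cos(z'\zeta/\tau)}{1+a\exp(-|\zeta|^2/(2\tau^2))},\qquad \zeta=(y,\theta),\quad a\in[0,1/2],\quad\tau>0.
\end{equation}
For a rare observation, $X'\gamma=\bar SZ'\zeta$.

\begin{lemma}[Membership]\label{lem:member}
These laws belong to $\mathcal P_N$ whenever $|\theta|\le1$. There is an absolute integer $C_0$ such that, if $y\asymp\sqrt{p/N}$, then $\sum_iX_iX_i'\preceq C_0NI$ with probability $1-o(1)$, uniformly in $(\theta,a,\tau)$.
\end{lemma}

\begin{proof}
The density \eqref{eq:ripple} is at most $2\varphi$. This gives Definition~\ref{def:class}(ii) with $S\in\{1,\bar S\}$, since $\|S\|_{L_q}\le2$. By \eqref{eq:scales}, it also gives
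\[
\Pr(|v'X|\le z)\le\min(1,z)+w\min\{1,2z/(\bar Sy)\}\le3z^\alpha.
\]
Assumption~\ref{ass:Y} holds because $B\ge\max(3,m)$.

For $n$ i.i.d.\ vectors in $\R^p$ with bounded sub-Gaussian norm, the sum of their outer products has operator norm at most $C(n+p)$ with probability at least $1-2e^{-cp}$ \citep[Theorem 5.39 and Remark 5.40]{V12}. Apply this to each group, given the group labels. With probability $1-o(1)$ at most $2Nw$ observations are rare. Their contribution is then at most $C\bar S^2(Nw+p)=o(N)$, because $w\bar S^2=y^{\alpha_2}$ and $\bar S^2\le y^{-1/2}$.
\end{proof}

Set
\begin{equation}\label{eq:prior}
s^2=\frac1{4C_0N},\qquad y=s\sqrt p,\qquad \theta=s(\xi_1+\xi_2),
\end{equation}
where $\xi_1,\xi_2$ are independent $N(0,I_{p-1})$ vectors. Let $\Pi_a$ be the experiment that draws $\theta$ in this way and then draws $N$ observations with amplitude $a$. Note that $|\theta|\le1$ with probability $1-o(1)$.

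\begin{lemma}[Simulating the Outcomes]\label{lem:sim}
A polynomial-time procedure, the same for all $a$ and $\tau$, generates outcomes from $\xi_1$ and $(X_i,D_i)_{i\le N}$. The resulting joint law of $\theta$ and the data is within $o(1)$ of $\Pi_a$ in total variation.
\end{lemma}

\begin{proof}
Let $\mathbf A$ have rows $c_{D_i}X_i'$, and let $\mathbf A_-$ omit its first column. By Lemma~\ref{lem:member}, $2s^2\mathbf A_-\mathbf A_-'\preceq I/2$ with probability $1-o(1)$. On this event, output $\mathbf A(1,2s\xi_1)$ plus a fresh $N(0,I-2s^2\mathbf A_-\mathbf A_-')$ vector.

We have $2s\xi_1=\theta+s(\xi_1-\xi_2)$. The last term is $N(0,2s^2I)$ and is independent of $\theta$, hence also of the covariates and treatments. Given these variables, the output is therefore exactly $N(\mathbf A\gamma,I)$.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Suppose $\tau/y\to0$. Under $\Pi_a$,
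\[
\psi^\Lambda=\bar\psi+\delta(1+o_P(1))+o_P(N^{-1/2}),\qquad
\delta=\frac{\Lambda'(0)}{\sqrt{6\pi}}\,a\,\frac{\tau^2}{y^2}\,y^{1+\alpha_1},
\]
where $\bar\psi=(1-w)H(\sqrt{1+2y^2})+wH(\sqrt3\,\bar Sy)$.
\end{lemma}

\begin{proof}
Put $\sigma=\bar S|\zeta|$ and $\omega=|\zeta|/\tau$. If $a=0$, then
\begin{equation}\label{eq:base}
\psi^\Lambda=(1-w)H(|\gamma|)+wH(\sigma).
\end{equation}
Since $|\theta|^2=2y^2(1+O_P(p^{-1/2}))$, this equals $\bar\psi+O_P((y+y^{\alpha_1})s)=\bar\psi+o_P(N^{-1/2})$. Moreover $|\zeta|/y\to\sqrt3$, $\sigma\to0$ and $\omega\to\infty$ in probability.

For general $a$, the term $H(\sigma)$ is replaced by $(H(\sigma)+aI)/(1+ae^{-\omega^2/2})$. Here $I=\int_0^\infty\kappa(z)\cos(\omega z)\,dz$ with $\kappa(z)=\Lambda(-\sigma z)\varphi(z)$. For $\sigma\le1$, three integrations by parts give
\[
I=-\frac{\kappa'(0)}{\omega^2}+O\Big(\frac{\|\kappa'''\|_{L_1}}{\omega^3}\Big)=\frac{\Lambda'(0)\,\sigma}{\sqrt{2\pi}\,\omega^2}+O\Big(\frac\sigma{\omega^3}\Big).
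\]
Since $|H(\sigma)|\le\sigma$ and $e^{-\omega^2/2}=o(\omega^{-2})$, the parameter increases by $waI(1+o_P(1))$. By \eqref{eq:scales}, this is $\delta(1+o_P(1))$.
\end{proof}

\subsection{Proofs for Section \ref{sec:res}}

\begin{proof}[Proof of Theorem~\ref{thm:env} and Remark~\ref{rem:moments}]
\textbf{Step 1.} Condition on $G=G_k$ with $\|G-\Gamma_0\|\le r$. Where $t_G=t_{\Gamma_0}$, the difference $\rho(W,G)-\rho(W,\Gamma_0)$ is bounded by $C\xi_X$, with $\xi_X=\max_t|X'(g_t-\gamma_{0t})|$. Both scores have bounded fourth moments. By Lemma~\ref{lem:mis},
\[
\E\big(\rho(W,G)-\rho(W,\Gamma_0)\big)^2\le Cr^2+C\mu(t_G\ne t_{\Gamma_0})^{1/2}=o(1).
\]
This gives consistency of $\widehat V$. With \eqref{eq:regret} and Chebyshev's inequality in each fold, it also gives
\begin{equation}\label{eq:expansion}
\widehat\psi-\orc=\sum_k\frac{|J_k|}NR(G_k)+o_P(N^{-1/2}).
\end{equation}
By Lemma~\ref{lem:mis}, $R(G)\le Cu^{1+\alpha_1}\le CL^2\denv$.

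For Remark~\ref{rem:moments}, split at $\xi_X=z:=r^{q/(q+\alpha)}$ and use $\E\xi_X^q\le Cr^q$. The misclassification probability is at most $Cz^\alpha+C(r/z)^q=o(1)$. The regret is at most $Cz^{1+\alpha}+Cr^qz^{1-q}\le Cr^{1+\alpha_1}$. Lemma~\ref{lem:ols} does not use the tail condition.

\textbf{Step 2.} For $m=2$, take the hard family with $\theta=0$, $a=0$ and $y=s\sqrt p$. Given the design, the estimated contrast $g=g_2-g_1$ is Gaussian with mean $e_1$. By Lemmas~\ref{lem:ols} and \ref{lem:member}, with probability $1-o(1)$ its covariance lies between $4s^2I$ and $CI/N$. Write $g=(g^{(1)},g_-)$. Then $g^{(1)}\to1$ in probability, and $|g_-|^2\ge2y^2$ with probability $1-o(1)$.

The angle $\phi$ between $(y,0)$ and $(yg^{(1)},g_-)$ thus has $\cos\phi\le3/4$ with probability $1-o(1)$. The rare group contributes $w\bar Sy(1-\cos\phi)/\sqrt{2\pi}\ge c\denv$ to $R(G)$. Apply \eqref{eq:expansion}.
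\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Suppose that a polynomial-time estimator violates the conclusion. We turn a CLWE sample into a sample from $\Pi_0$ or $\Pi_{1/e}$ and use the estimator to tell them apart.

\textbf{Step 1.} Since $\beta>\benv$, the sequence $\sqrt N\denv$ grows as a power of $N$. Let $N$ be a fixed integer power of $d$, large enough that
\[
d=o(p),\qquad d=o(N^\varepsilon),\qquad d=o(\sqrt N\denv).
\]
Use $s$ and $y$ from \eqref{eq:prior}, and put $\tau=y/(12\sqrt d)$. Draw independently $\xi_1\sim N(0,I_{p-1})$, a radius $\varrho$ with $\varrho^2\sim\chi^2_{p-1}$, and a Haar orthogonal matrix $O$ of size $p-1$. Stop if $\varrho<\sqrt p/2$, which has probability $o(1)$. Otherwise $s\varrho/\tau\ge6\sqrt d$, and we set
\[
b=\big((s\varrho/\tau)^2-36d\big)^{1/2},\qquad \xi_2=\frac\tau s\,O\big(6\sqrt d\,v,\,b,\,0,\dots,0\big).
\]
The reduction does not know $\xi_2$. This vector has length $\varrho$ and an independent uniform direction. Up to the stopping event, $(\xi_1,\xi_2)$ therefore has the law in \eqref{eq:prior}.

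\textbf{Step 2.} For each of $4N$ input pairs $(V,\Theta)$, draw independent standard normal $Z_1\in\R$ and $\widetilde V\in\R^{p-1-d}$. Form
\[
Z=\big(Z_1,O(V,\widetilde V)\big),\qquad \Theta^+=\Theta+b\widetilde V_1+Z'(y,s\xi_1)/\tau,
\]
and accept $Z$ with probability $(1+\cos\Theta^+)/2$.

Condition on $(v,\xi_1,\varrho,O)$. Before acceptance, $Z\sim N(0,I_p)$. Under the null, $\Theta^+$ is uniform modulo $2\pi$ and independent of $Z$, so accepted vectors are standard normal. Under the alternative, $\Theta^+=Z'\zeta/\tau+\eta$ modulo $2\pi$, with $\zeta=(y,s(\xi_1+\xi_2))$. Since $\E\cos(x+\eta)=e^{-1}\cos x$, accepted vectors have density \eqref{eq:ripple} with $a=1/e$. In both cases their law depends on the conditioning variables only through $\theta$. The acceptance probability is at least $1/2$, so at least $N$ vectors are accepted with probability $1-o(1)$.

\textbf{Step 3.} Draw the group labels, the ordinary covariates and the treatments. Build the rare covariates from accepted vectors, and generate the outcomes by Lemma~\ref{lem:sim}, which does not need $\xi_2$. The result is within $o(1)$ of $\Pi_0$ under the null and of $\Pi_{1/e}$ under the alternative.

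In Lemma~\ref{lem:sep} with $a=1/e$ we have $\delta\asymp\denv/d$. This dominates both $N^{-1/2}$ and $N^{-\varepsilon}\denv$. The test that rejects when $\check\psi>\bar\psi+\delta/2$ therefore has both error probabilities at most $1/3+o(1)$.

All steps take polynomial time. Outside an event of vanishing probability, they amplify rounding errors by at most a power of $N$, and each simulated real coordinate has a density bounded by a power of $N$. Polynomial precision thus reproduces the acceptance decisions and the bits read by the estimator with probability $1-o(1)$. This contradicts Assumption~\ref{ass:clwe}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:expansion}, it suffices to bound $\widehat R_k-R(G_k)$ in each fold. Condition on $G=G_k$ with $\|G-\Gamma_0\|\le r$. Step 1 handles the covariate law, Step 2 the directions, and Step 3 the variance. Step 4 collects the errors.

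\textbf{Step 1.} Every $\Gamma$ with $\|\Gamma-G\|\le r$ has columns at least $1/B-4r\ge1/(2B)$ apart. Put $\varsigma=u^{1+\alpha_2/2}$, so that $T=\varsigma/r$. Lemma~\ref{lem:mis} gives $\mu f_\Gamma^2\le C\varsigma^2$. Truncation at $T$ therefore changes the mean by at most $C\varsigma^2/T=C\varsigma r$.

The ball has an $N^{-2}$-net with at most $\exp(CpL)$ points. By Bernstein's inequality and a union bound, with probability $1-o(1)$,
\[
\big|(\mathbb P_1-\mu)\min(f_\Gamma,T)\big|\le C\big(\varsigma\sqrt{pL/N}+TpL/N\big)\le C\varsigma r
\]
at every point of the net. The function $f_\Gamma(x)$ is $2|x|$-Lipschitz in $\Gamma$, so passing to the whole ball costs $O_P(\sqrt p/N^2)$. Hence $\mathcal D(\mu)=O_P(\varsigma r+1/N)$. Since $\mu\in\M$ and $\Gamma_0$ lies in the ball, the selected law satisfies
\begin{equation}\label{eq:lawerr}
|\nu f_{\Gamma_0}-R(G)|\le2\mathcal D(\mu)+1/N=O_P(L^2\dlaw+1/N).
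\end{equation}
By \eqref{eq:tilt} and Lemmas~\ref{lem:mis} and \ref{lem:smooth}, applied to $\nu$,
\begin{equation}\label{eq:bias}
|F(\Gamma_0)-\nu f_{\Gamma_0}|\le Ch^{1+\alpha_1}.
\end{equation}

\textbf{Step 2.} Condition also on $\nu$, which is independent of the second half of the fold. Extend the blocks to an infinite i.i.d.\ sequence. By Lemma~\ref{lem:ols}, the successive regular blocks give i.i.d.\ directions with mean $\Gamma_0-G$. We have $\lambda\asymp r^{-2}\to\infty$, and a fraction $1-o_P(1)$ of the $2\lambda$ actual blocks is regular. The extension therefore changes $\widehat R_k$ with probability $o(1)$, and we analyze the extended version.

Let $M_t$ be the second moment matrix of column $t$ of $\Delta_1$. Then $M_t\preceq CI/(pL)+(\gamma_{0t}-g_t)(\gamma_{0t}-g_t)'$, and so
\begin{equation}\label{eq:M}
\frac{\|M_t\|_{\mathrm{op}}}\lambda\le C\Big(\frac1N+r^4\Big),\qquad
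\frac{\|M_t\|_F}\lambda\le C\Big(\frac{\sqrt p}N+r^4\Big)\le\frac{Ch^2}{L^2}.
\end{equation}

\textbf{Step 3.} Restrict the integral \eqref{eq:F} to a ball in $x$. By Lemma~\ref{lem:smooth}, Lemma~\ref{lem:poisson} then applies. The bounds below do not depend on the radius. As the radius grows, $F(\Gamma_0)$ and the finite sum $\widehat F$ converge to their unrestricted values, so Fatou's lemma removes the restriction.

The measure $\bar\nu$ has mass in $[1,B]$. After normalization it obeys the sub-Gaussian bound of Definition~\ref{def:class}(ii). For independent draws $x,z$ from the normalized measure and any real $k\ge2$,
\begin{equation}\label{eq:bilinear}
\|x'Mz\|_{L_k}\le C\sqrt k\,\big\||Mz|\big\|_{L_k}\le Ck\|M\|_F.
\end{equation}
The first inequality conditions on $z$. The second is Minkowski's inequality in $L_{k/2}$, applied to the squared coordinates of $Mz$.

Write $b(x)=b_h(\Gamma_0'x)\le1$. Use H\"older's inequality with exponents $L/(L-1)$ and $L$, then Lemma~\ref{lem:mis} and \eqref{eq:bilinear}. Since $h^{-1/L}\le e$,
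\begin{equation}\label{eq:holder}
\iint b(x)b(z)|x'M_tz|^n\,\bar\nu(dx)\bar\nu(dz)\le Ch^{2\alpha_1}\big(CnL\|M_t\|_F\big)^n.
\end{equation}

For $n\ge2$, the derivative $\nabla^nF(\Gamma_0)[\Delta_1,\dots,\Delta_n]$ is a sum of $m^n$ terms of the form
\[
-\int\partial_{t_1\cdots t_n}\ell_h(\Gamma_0'x)\prod_{j=1}^nx'\Delta_{jt_j}\,\bar\nu(dx).
\]
By independence, the second moment of such a term is
\[
\iint\partial_{t_1\cdots t_n}\ell_h(\Gamma_0'x)\,\partial_{t_1\cdots t_n}\ell_h(\Gamma_0'z)\prod_{j=1}^nx'M_{t_j}z\;\bar\nu(dx)\bar\nu(dz).
\]
Bound the product by $n^{-1}\sum_j|x'M_{t_j}z|^n$ and apply Lemma~\ref{lem:smooth} and \eqref{eq:holder}. By Minkowski's inequality, $n^n\le e^nn!$ and \eqref{eq:M}, the $n$th term of \eqref{eq:chaos} is at most
\[
\frac{C(2m)^{2n}h^{2-2n+2\alpha_1}}{n!\,\lambda^n}\big(CnL\max_t\|M_t\|_F\big)^n\le Ch^{2+2\alpha_1}(C/L)^n.
\]
These terms sum to at most $Ch^{2+2\alpha_1}$.

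For $n=1$, we have $\nabla F(\Gamma_0)[\Delta_1]=\sum_tz_t'\Delta_{1t}$, where
\[
z_t=\int\big(1\{t_G(x)=t\}-\partial_t\ell_h(\Gamma_0'x)\big)\,x\,\bar\nu(dx).
\]
The scalar factor is bounded in absolute value by $1\{t_G\ne t_{\Gamma_0}\}+Cb$. Its integral is at most $Cu^{\alpha_1}$, because $h\le u$. The same H\"older argument, applied to $v'x$ for unit $v$, gives $|z_t|\le C\sqrt L\,u^{\alpha_1}$. With the operator norm bound in \eqref{eq:M}, we conclude that
\begin{equation}\label{eq:var}
\widehat R_k-F(\Gamma_0)=O_P\Big(h^{1+\alpha_1}+\sqrt L\,u^{\alpha_1}\big(N^{-1/2}+r^2\big)\Big).
\end{equation}

\textbf{Step 4.} The ratio $p/N$ decays as a power of $N$, and $\alpha_1\ge\alpha_2>0$. Therefore
\[
h^{1+\alpha_1}\le CL^2\dcoef+o(\dlaw),\qquad \sqrt L\,u^{\alpha_1}r^2=o(\dlaw),\qquad \sqrt L\,u^{\alpha_1}=o(1).
\]
Adding \eqref{eq:lawerr}, \eqref{eq:bias} and \eqref{eq:var} proves the first claim.

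If $\mu$ is known, the error \eqref{eq:lawerr} is absent. The directions in Remark~\ref{rem:known} have mean $\Gamma_0-G$. They satisfy $M_t\preceq CI$ by the bounds on $\Sigma$ and on fourth moments. As $\lambda\asymp N$, \eqref{eq:M} holds without $r^4$ and \eqref{eq:var} holds without $r^2$. Also $\Pr(J>|J_k|)\to0$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We treat the three terms separately, since their sum is at most three times their maximum. In each step, two priors give data laws at total variation distance at most $1/4$, while the parameter values are separated with probability $1-o(1)$. Thresholding an estimator gives a test. Under one of the priors, the estimator must therefore err by a third of the separation with probability at least $3/8-o(1)$. Steps 1 and 2 each hold the covariate law fixed, so they also apply when it is known.

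\textbf{Step 1.} Take $X\sim N(0,I_p)$, $\gamma_{0t}=c_t\gamma$ and standard normal errors. Compare $\gamma=e_1$ with $\gamma=(1+N^{-1/2}/2)e_1$. The Kullback--Leibler divergence is at most $1/8$, so Pinsker's inequality bounds the distance by $1/4$. The values $\psi^\Lambda=H(|\gamma|)$ differ by at least $cN^{-1/2}$.

\textbf{Step 2.} Take the hard family with $a=0$ and $y=p^{1/4}N^{-1/2}$. Compare $\theta=0$ with $\theta$ uniform on $\{-b,b\}^{p-1}$, where $b^2=c_1/(N\sqrt p)$. Then $|\theta|\asymp y$. Both terms of \eqref{eq:base} decrease in $|\theta|$, so the separation is at least $cw\bar Sy=c\dcoef$.

Condition on the design and put $Q=\mathbf A_-'\mathbf A_-$. Let $\tilde\theta$ be an independent copy of $\theta$. The $\chi^2$ divergence between the outcome laws satisfies
\[
1+\chi^2=\E\exp(\theta'Q\tilde\theta)\le\det(I-b^4Q^2)^{-1/2}\le\exp(b^4\|Q\|_F^2)
\]
whenever $b^4\|Q\|_F^2\le1/2$. The first inequality replaces the two sign vectors in turn by Gaussian vectors, using $\cosh x\le e^{x^2/2}$. In all cases the conditional total variation distance is at most $\sqrt2\,b^2\|Q\|_F$. Finally,
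\[
\E\|Q\|_F^2\le N\,\E|X|^4+N^2\|\E XX'\|_F^2\le CN^2p.
\]
A small $c_1$ makes the unconditional distance at most $1/4$.

\textbf{Step 3.} By Step 1, we may assume that $\dlaw/L\ge N^{-1/2}$. Use \eqref{eq:prior} with
\[
\tau^2=\frac{y^2}{8L},\qquad a^2=\frac p{8Nw}\asymp y^{2-\alpha_0}\to0.
\]
Since $\alpha_1-\alpha_0/2=\alpha_2/2$, Lemma~\ref{lem:sep} separates $\Pi_a$ from $\Pi_0$ by $\delta\asymp y^{2+\alpha_2/2}/L\asymp\dlaw/L$.

By Lemma~\ref{lem:sim}, it suffices to compare the joint laws of $\xi_1$, the group labels and the covariates. Let $\zeta$ and $\tilde\zeta$ share $\xi_1$ and use independent copies of $\xi_2$. For $Z\sim N(0,I_p)$, put
\[
\mathcal Q=\E_Z\big[\cos(Z'\zeta/\tau)\cos(Z'\tilde\zeta/\tau)\big]
=\tfrac12e^{-|\zeta-\tilde\zeta|^2/(2\tau^2)}+\tfrac12e^{-|\zeta+\tilde\zeta|^2/(2\tau^2)}.
\]
Both cosines have nonnegative means. Hence, for one observation, the product of the two likelihood ratios has mean at most $1+wa^2\mathcal Q$ under $a=0$. The $\chi^2$ divergence of the joint laws therefore satisfies
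\[
1+\chi^2\le\E(1+wa^2\mathcal Q)^N\le\E\exp(p\mathcal Q/8).
\]
We always have $|\zeta+\tilde\zeta|\ge2y$, and $|\zeta-\tilde\zeta|^2$ is distributed as $2s^2\chi^2_{p-1}$. Chernoff's bound gives $\Pr(\chi^2_{p-1}\le p/4)\le e^{-p/4}$ for large $p$. On that event $\mathcal Q\le1$. Off it, $\mathcal Q\le\exp(-y^2/(4\tau^2))=N^{-2}$. Thus
\[
1+\chi^2\le\exp\big(p/(8N^2)\big)+e^{-p/8}\to1,
\]
and the total variation distance tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crit}]
The rates $\denv$, $\dcoef$ and $\dlaw$ cross $N^{-1/2}$ when $\beta$ equals, respectively,
\[
\frac{\alpha_1}{1+\alpha_1}=\benv,\qquad 2\benv,\qquad \frac{2+\alpha_2}{4+\alpha_2}=\frac{2+\alpha}{4+\alpha+2\alpha/q}.
\]
The oracle score has bounded fourth moments, and $V_0\ge1/B$. Part (A) follows from Theorems~\ref{thm:env} and \ref{thm:upper} and Lyapunov's theorem. Part (B) follows from Theorem~\ref{thm:lower} and from Theorem~\ref{thm:comp} with small $\varepsilon$.
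\end{proof}

\subsection{Proofs for Section \ref{sec:appl}}

\begin{proof}[Proof of Corollary~\ref{cor:probit}]
The proofs of Theorems~\ref{thm:comp} and \ref{thm:lower} apply to $\psi^\Lambda$ with $\Lambda=\Phi-1/2$ and $m=2$. It remains to generate each data set efficiently from $(X,D,Y)$.

For the Roy model, use $D$ as the instrument and $1\{Y>0\}$ as the sector choice, and let the observed outcome equal one. The potential outcomes $1\{\max_tX'\gamma_{0t}+\epsilon>0\}$ in sector one and $1\{\min_tX'\gamma_{0t}+\epsilon\le0\}$ in sector zero rationalize these data and are independent of the instrument. The bound \eqref{eq:roy} equals $1/2+\psi^\Lambda$.

For the selection model, let arm 2 be the treatment and $1\{Y>0\}$ the outcome. Generate selection by comparing an independent uniform variable with $1/2$ under treatment and $1/4$ under control. Selection is then monotone, and \eqref{eq:lee} equals $1+2\psi^\Lambda$.
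\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bandit}]
The target is bounded by $C$, so we may assume $N\ge12$. Apply Definition~\ref{def:poisson} at the point $0$ to $F(\vartheta)=\E\ell_h((\phi_t'\vartheta)_{t\in\T})$. Take $\lambda=N/2$ and $\Delta_j=(\E\phi_D\phi_D')^{-1}\phi_{D_j}(X_j)Y_j$. These directions have mean $\vartheta$ and second moment matrix $M\preceq CI$. The sample runs out with probability $\Pr(J>N)\le2/N\le1/6$.

By Lemma~\ref{lem:smooth}, the smoothing bias is at most $Ch$, and all derivatives of $\ell_h$ of order $n\ge1$ are at most $C2^nh^{1-n}$. Repeat Step 3 of the proof of Theorem~\ref{thm:upper} with $x'\Delta_{jt}$ replaced by $\phi_t'\Delta_j$ and $b$ replaced by one. Inequality \eqref{eq:bilinear}, with $k=\max(n,2)$, now takes the place of \eqref{eq:holder}. The series \eqref{eq:chaos} is at most
\[
Ch^2\sum_{n\ge1}\Big(\frac{C\sqrt p}{Nh^2}\Big)^n.
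\]
Take $h$ to be a large constant multiple of $p^{1/4}N^{-1/2}$ and apply Chebyshev's inequality.
\end{proof}

\begin{thebibliography}{}

\bibitem[Audibert and Tsybakov(2007)]{AT}
Audibert, J.-Y. and Tsybakov, A.~B. (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35:608--633.

\bibitem[Beskos et~al.(2006)]{BPRF}
Beskos, A., Papaspiliopoulos, O., Roberts, G.~O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{Journal of the Royal Statistical Society B}, 68:333--382.

\bibitem[Bruna et~al.(2021)]{BRST}
Bruna, J., Regev, O., Song, M.~J., and Tang, Y. (2021). Continuous LWE. \emph{Proceedings of STOC}. arXiv:2005.09595.

\bibitem[Cai and Low(2011)]{CL}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39:1012--1041.

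\bibitem[Chang and Kuchibhotla(2026)]{CK}
Chang, W. and Kuchibhotla, A.~K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

\bibitem[Chen et~al.(2025)]{CCG}
Chen, X., Chen, Z., and Gao, W.~Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.

\bibitem[Diakonikolas et~al.(2017)]{DKS}
Diakonikolas, I., Kane, D.~M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proceedings of FOCS}.

\bibitem[Ingster et~al.(2010)]{ITV}
Ingster, Y.~I., Tsybakov, A.~B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electronic Journal of Statistics}, 4:1476--1526.

\bibitem[Kallus(2022)]{Kallus}
Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. \emph{Advances in Neural Information Processing Systems}.

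\bibitem[Khandamiryan and Semenova(2026)]{KS}
Khandamiryan, G. and Semenova, V. (2026). Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359.

\bibitem[Koltchinskii and Li(2023)]{KL}
Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

\bibitem[Koltchinskii and Mendelson(2015)]{KM}
Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015:12991--13008.

\bibitem[Kong et~al.(2020)]{KVB}
Kong, W., Valiant, G., and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. \emph{Proceedings of AISTATS}. arXiv:1912.06111.

\bibitem[Last and Penrose(2011)]{LP}
Last, G. and Penrose, M.~D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probability Theory and Related Fields}, 150:663--690.

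\bibitem[Lee(2009)]{Lee}
Lee, D.~S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies}, 76:1071--1102.

\bibitem[Lee et~al.(2023)]{LKPMB}
Lee, J.~N., Kong, W., Pacchiano, A., Muthukumar, V., and Brunskill, E. (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

\bibitem[Lepski et~al.(1999)]{LNS}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.

\bibitem[Luedtke and van~der Laan(2016)]{LvdL}
Luedtke, A.~R. and van~der Laan, M.~J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44:713--742.

\bibitem[Mourifi\'e et~al.(2020)]{MHM}
Mourifi\'e, I., Henry, M., and M\'eango, R. (2020). Sharp bounds and testability of a Roy model of STEM major choices. \emph{Journal of Political Economy}, 128:3220--3283.

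\bibitem[Semenova(2023)]{Sem}
Semenova, V. (2023). Debiased machine learning of aggregated intersection bounds and other causal parameters. arXiv:2303.00982.

\bibitem[Shi et~al.(2015)]{SSL}
Shi, C., Song, R., and Lu, W. (2015). Robust learning for optimal treatment decision with NP-dimensionality. arXiv:1510.04378.

\bibitem[Vershynin(2012)]{V12}
Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.

\bibitem[Vershynin(2018)]{V18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Whitehouse et~al.(2025)]{WAS}
Whitehouse, J., Austern, M., and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via smoothing. Preprint.

\bibitem[Zhou et~al.(2021)]{ZLZ}
Zhou, F., Li, P., and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.

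\end{thebibliography}

\end{document}
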